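# Sharp Resolution and Optimal Sample Size for Inference on the Slope of Ratios of Quantile Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Growth is pro-poor in the relative sense if the ratio of the later to the earlier income quantile function decreases. We determine how much data it takes to confirm this. For a fixed pair of smooth distributions, a confidence band cannot order the growth rates at two probability levels that are $o(n^{-1/2})$ apart. We give a test, valid in finite samples for all distributions, that confirms the order for all levels separated by a constant multiple of $\log(n)/n$. We find the smallest constant that any valid test can achieve. We also find the threshold for nearly flat curves, which changes its form at separation $n^{-1/2}$. We then drop all regularity conditions. At small error probabilities, the test needs at most $1+\varepsilon$ times as many observations as the best test designed with knowledge of the true distributions. This holds uniformly over all pairs of distributions and over all claims whose violation involves a bounded number of quantiles, including claims about sign, slope and curvature.

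## 1 Introduction

Let $Y_1$ and $Y_2$ be positive random variables, for instance household incomes at an earlier and a later date. Write $F_j$ for the distribution function of $X_j=\log Y_j$ and $Q_j(p)=\inf\{x:F_j(x)\ge p\}$ for its quantile function. The $p$-quantile of $Y_2$ divided by that of $Y_1$ equals
$$g(p)=\exp\{Q_2(p)-Q_1(p)\}.$$
The growth incidence curve of Ravallion and Chen (2003) is an increasing transformation of $g$. If $g>1$ below the poverty line, the poor have gained. If $g$ decreases, they have gained proportionately more than the rich. In a medical trial, the same two features tell whether a treatment helps and where in the distribution it helps most.

Dunker, Klasen and Krivobokova (2017) observed that intervals for single values $g(p)$ do not settle the question about the slope. For this reason they developed asymptotic simultaneous confidence bands for $g$. Related bands were given by Doksum and Sievers (1976) for the shift function and by Chernozhukov et al. (2020) for quantile effects. These papers do not determine how much can be learned about the slope, or whether a band is the right tool for it.

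To confirm that growth was pro-poor, one has to reject the hypothesis that it was not. Since data cannot exclude arbitrarily short upward stretches of $g$, we fix a range $[a,b]\subset(0,1)$ and a *resolution* $h>0$, and consider the claim
$$g(p')<g(p)\quad\text{for all }p,p'\in[a,b]\text{ with }p'-p\ge h.\tag{1}$$

Claims that consist of many inequalities are commonly confirmed by confirming each inequality separately. This is the intersection–union principle of Berger (1982). Davidson and Duclos (2013) combine it with empirical likelihood to confirm restricted stochastic dominance, and Araar et al. (2009) test for pro-poor growth in a similar way. For monotonicity at a fixed finite number of points, see Romano and Wolf (2013) and Zhao and Kaplan (2026).

Less is known about the efficiency of such tests. For finitely many inequalities, Laska and Meisner (1989) proved optimality among monotone tests, while Berger (1989) constructed uniformly more powerful tests outside that class. Hoeffding (1965) and Kitamura (2001) showed that likelihood ratio tests have optimal error exponents. Such exponents ignore factors polynomial in the sample size, and hence the number of places at which (1) can fail. Sharp constants that account for this multiplicity are known for detecting features of a single density (Dümbgen and Walther, 2008; Rivera and Walther, 2013). They are minimax results over particular classes of alternatives.

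We prove two results about one test. The first gives the exact limit for (1) when the quantile densities $q_j=Q_j'$ are smooth. Suppose, for example, that both samples have size $n$ and that $R=\min_{[a,b]}q_1/q_2$ lies in $(1,2]$. Then the finest resolution at which any valid test can confirm (1) is asymptotically
$$h^*=\frac{3\log n}{2n\,\log\{(R+1)^2/(4R)\}},\tag{2}$$
and our test attains it. Thus a separation of order $\log n$ ranks suffices, whereas every valid confidence band needs order $\sqrt n$ ranks.

The second result needs no assumptions on the distributions. Take any pair $(F_1,F_2)$ and any valid test of (1), possibly tailored to this pair. If its error probabilities are small, our test has the same level and at least the same power with $1+\varepsilon$ times as many observations. How small they must be does not depend on the distributions or the resolution, nor on the sample sizes beyond a fixed minimum. The result extends to every claim whose violation involves a bounded number of quantiles. We are not aware of earlier versions of either result.

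The proof of the second result constructs a nearly least favourable prior from the samples on which our test fails. This device is modelled on the spread measures of Talagrand (2010); see also Mossel et al. (2022). The main step is a second moment bound for this prior that holds whatever the claim is.

Section 2 defines the test. Section 3 contains the sharp resolution and the comparison with bands, and Section 4 treats arbitrary distributions. Section 5 concludes. All proofs are in the Appendix.

## 2 Confidence regions and tests

We observe two independent i.i.d. samples $X_{j,1},\dots,X_{j,n_j}$ from $F_j$, $j=1,2$. Unless stated otherwise, $F=(F_1,F_2)$ is an arbitrary pair of distributions on $\mathbb R$. The order statistics are $X_{j,(r)}$, with $X_{j,(0)}=-\infty$ and $X_{j,(n_j+1)}=\infty$.

### 2.1 Claims about quantile functions

Let $\mathcal P_d$ be the set of vectors $p$ with $0<p_1<\dots<p_d<1$, and put $p_0=0$ and $p_{d+1}=1$. Write $Q(p)$ for the $2\times d$ array with entries $Q_j(p_i)$.

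A *claim of order $d$* is specified by a Borel set $V\subset\mathcal P_d\times\mathbb R^{2\times d}$ of violations. The claim is true for $F$ if $(p,Q(p))\notin V$ for all $p\in\mathcal P_d$.

The claims that $g>1$ on $[a,b]$, or that $g$ stays between two given curves, have order 1. Claim (1) has order 2, with
$$V=\{(p,y):\ a\le p_1,\ \ p_1+h\le p_2\le b,\ \ y_{2,2}-y_{2,1}\ge y_{1,2}-y_{1,1}\}.$$
Claims about second differences of $g$ have order 3.

A *test* is a function $\phi$ of the data with values in $[0,1]$, the probability of confirming the claim. It has *level* $\alpha$ if $\mathbb E_F\phi\le\alpha$ for every pair $F$ for which the claim is false. Its *power* at $F$ is $\mathbb E_F\phi$.

### 2.2 Point-wise confidence regions

For $k\ge0$ and $\ell>0$ define the deviance
$$D(k,\ell)=k\log(k/\ell)-k+\ell,\qquad D(0,\ell)=\ell.$$
A *rank array* $r$ consists of integers $0=r_{j,0}\le r_{j,1}\le\dots\le r_{j,d+1}=n_j$, $j=1,2$. Put
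$$\Lambda(r,p)=\sum_{j=1}^2\sum_{i=1}^{d+1}D\{r_{j,i}-r_{j,i-1},\ n_j(p_i-p_{i-1})\}.$$
For $\alpha\in(0,1)$, let $c_\alpha>2d$ be the solution of $e^{-c}\{ec/(2d)\}^{2d}=\alpha$.

Let $\mathcal C(p)$ be the set of arrays $y$ with non-decreasing rows for which some rank array satisfies
$$\Lambda(r,p)\le c_\alpha\quad\text{and}\quad X_{j,(r_{j,i})}\le y_{j,i}\le X_{j,(r_{j,i}+1)}\quad\text{for }j=1,2,\ i\le d.\tag{3}$$
If in addition $(p,y)\in V$, we call $(p,y,r)$ a *witness*. Our test $\phi_\alpha$ confirms the claim if and only if there is no witness. The event that a given $r$ belongs to a witness is a projection of a Borel set and hence universally measurable.

**Theorem 1.** *For all $F$, $n_1$, $n_2$ and $p\in\mathcal P_d$ we have $\mathbb P_F\{Q(p)\in\mathcal C(p)\}\ge1-\alpha$. For every claim of order $d$, the test $\phi_\alpha$ has level $\alpha$.*

The test involves no smoothing, no resampling and no correction for the number of vectors $p$. In practice one can replace $c_\alpha$ by the exact $(1-\alpha)$-quantile of $\Lambda(\cdot,p)$ under multinomial sampling. This keeps the level and can only increase the power, so all results below remain true.

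For claim (1), the data enter only through the inequalities
$$X_{2,(r_{2,2}+1)}-X_{2,(r_{2,1})}\ \ge\ X_{1,(r_{1,2})}-X_{1,(r_{1,1}+1)}.\tag{4}$$
The claim is confirmed if (4) fails for every $r$ such that $\Lambda(r,p)\le c_\alpha$ for some $p$ with $a\le p_1$ and $p_1+h\le p_2\le b$. For each $r$, this last condition is a convex problem in two variables that does not involve the data.

## 3 Inference about the slope

In this section $\alpha$ and $[a,b]$ are fixed and $n=\min(n_1,n_2)\to\infty$. Both $h$ and $F$ may depend on $n$.

### 3.1 Sharp resolution

**Assumption 1.** The ratio $n_1/n_2$ is bounded away from zero and infinity. Moreover, $h=n^{-\nu+o(1)}$ for some $\nu\in(0,1]$, and $\liminf nh/\log n>0$.

**Assumption 2.** On a fixed open interval containing $[a,b]$, the derivatives $q_j=Q_j'$ exist. There they are Lipschitz continuous and bounded away from zero and infinity, uniformly in $n$. On $[a,b]$ we have $\log(q_1/q_2)=\rho_n\kappa$, where $\rho_n>0$ and $\kappa$ is a fixed, positive, continuous function.

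Under Assumption 2 the ratio $g$ is strictly decreasing on $[a,b]$. A constant $\rho_n$ covers fixed pairs of distributions, while $\rho_n\to0$ describes nearly flat curves. Let $R_n=\min_{[a,b]}q_1/q_2$. For log-normal incomes, $R_n$ is the ratio of the two scale parameters.

Put $\iota(z)=z-1-\log z$ and $\nu^*=\max(\nu,\,2\nu-1/2)$, and define
$$\Phi_n(z_1,z_2)=\frac h{\log n}\max\left\{\frac{n_1\iota(z_1)}\nu,\ \frac{n_2\iota(z_2)}\nu,\ \frac{n_1\iota(z_1)+n_2\iota(z_2)}{\nu^*}\right\},$$
$$\Gamma_n=\min\{\Phi_n(z_1,z_2):\ z_2\ge R_nz_1>0\}.$$

**Theorem 2.** *Let Assumptions 1 and 2 hold and consider claim (1).*

*(i) If $\liminf\Gamma_n>1$, then $\mathbb E_F\phi_\alpha\to1$.*

*(ii) If $\limsup\Gamma_n<1$, then $\limsup\mathbb E_F\phi\le\alpha$ for every sequence of level $\alpha$ tests $\phi$.*

Part (ii) holds at each $F$ separately and allows $\phi$ to depend on $F$. For equal sample sizes the threshold has a closed form.

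**Corollary 1.** *If $n_1=n_2$ and $R_n\le2$, then*
$$\Gamma_n=\frac{nh}{\nu^*\log n}\,\log\frac{(R_n+1)^2}{4R_n}.$$

For a fixed pair we have $\nu^*=3/2$ at the threshold, which gives (2). For nearly flat curves the threshold is
$$R_n-1\sim2\{\nu^*\log(n)/(nh)\}^{1/2}.$$

The exponent $\nu^*$ has a simple explanation. A short rise of $g$ produces a crowded stretch in the first sample and a sparse stretch in the second. Each sample has about $1/h=n^\nu$ places where such a stretch can arise by chance. Population ranks are known only up to $n^{-1/2}$, so the two stretches need to be aligned only to that accuracy. When $h<n^{-1/2}$, each stretch therefore has about $n^{-1/2}/h$ possible partners, and there are $n^{2\nu-1/2}$ pairs. A similar competition between single and joint constraints occurs in sequence matching with shifts (Arratia and Waterman, 1985).

### 3.2 Comparison with confidence bands

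A band $[\underline c,\overline c]$ for $g$ implies $g(p')<g(p)$ when $\overline c(p')<\underline c(p)$. The next theorem shows that this requires a much larger decline of $g$, however the band is constructed.

**Theorem 3.** *Let Assumptions 1 and 2 hold with $\rho_nh=o(n^{-1/2})$. Suppose that $[\underline c(p),\overline c(p)]$ covers $g(p)$ with probability at least $1-\alpha$, for each $p$ and each pair of distributions. Then*
$$\limsup\ \mathbb P_F\{\overline c(a+h)<\underline c(a)\}\le2\alpha.$$

At the threshold of Theorem 2, $\rho_nh$ has order $\{h\log(n)/n\}^{1/2}=o(n^{-1/2})$. Bands thus miss the optimal rate for every $\nu\in(0,1]$. The reason is that estimation errors at neighbouring quantiles nearly cancel, which a band does not record.

## 4 Optimal sample size for arbitrary distributions

Assumption 2 excludes heaped or discrete data, gaps in the support and extreme quantiles. In such cases we have no formula for the threshold. Nevertheless, $\phi_\alpha$ remains optimal.

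**Theorem 4.** *For every $d\ge1$ and $\varepsilon>0$ there is an $\eta=\eta(d,\varepsilon)\in(0,1)$ with the following property. Take any claim of order $d$, any pair $F$, any sample sizes $m_1,m_2\ge1$ and any $\alpha,\beta\in(0,\eta]$. Suppose that some level $\alpha$ test based on samples of sizes $m_1,m_2$ has power at least $1-\beta$ at $F$. Then $\phi_\alpha$ has power at least $1-\beta$ at $F$ whenever*
$$n_j\ge\max\{(1+\varepsilon)m_j,\ 1/\eta\},\qquad j=1,2.$$

The competing test may be chosen with knowledge of $F$ and needs power at no other pair. No relation between $\alpha$, $\beta$ and the sample sizes is required. At conventional error probabilities the loss is at most a constant factor.

**Corollary 2.** *There is a constant $C_d$ such that the conclusion of Theorem 4 holds for all $\alpha,\beta\in(0,1/4]$ whenever $n_j\ge C_dm_j$, $j=1,2$.*

Intersection–union tests do not have this property in general. The claim that a normal mean vector in $\mathbb R^k$ lies in the open unit ball is an intersection of linear inequalities. At the origin, testing them separately takes order $k$ observations, whereas a chi-squared test takes order $\sqrt k$. Theorem 4 relies on the fact that $d$ quantiles cut the line into $d+1$ intervals.

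Often one would rather let the data choose the resolution or a tolerance. For a Borel function $\Psi$ with values in $[-\infty,\infty]$, put
$$\vartheta(F)=\sup_{p\in\mathcal P_d}\Psi\{p,Q(p)\},\qquad\widehat\vartheta=\sup_{p\in\mathcal P_d}\ \sup_{y\in\mathcal C(p)}\Psi(p,y).$$
One example is the largest distance $p'-p$ in $[a,b]$ with $g(p')\ge g(p)$. Another is the largest factor $g(p')/g(p)$ by which a richer quantile outgrew a poorer one.

**Corollary 3.** *For every $F$ we have $\mathbb P_F\{\widehat\vartheta\ge\vartheta(F)\}\ge1-\alpha$. Let $\widetilde\vartheta$ be any other bound with this property, based on samples of sizes $m_1,m_2$. Let $\alpha,\beta,n_1,n_2$ satisfy the conditions of Theorem 4 or Corollary 2. Then, for all $F$ and all real $x$,*
$$\mathbb P_F(\widetilde\vartheta\le x)\ge1-\beta\quad\text{implies}\quad\mathbb P_F(\widehat\vartheta\le x)\ge1-\beta.$$

## 5 Conclusion

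Pro-poor growth can be confirmed at a much finer resolution than confidence bands allow. It suffices to compare spacings of the two samples over all plausibly aligned ranks. This comparison attains the sharp threshold for smooth distributions. At small error probabilities, knowing the distributions in advance would save only a negligible fraction of the data, even without smoothness.

The constants $\eta$ and $C_d$ from our proof are far too conservative to serve as numerical guidance, and we have not studied the test by simulation. The results concern independent i.i.d. samples. Panel data and clustered surveys are not covered.

## References

Agrawal, R. (2020). Finite-sample concentration of the multinomial in relative entropy. *IEEE Transactions on Information Theory*, 66:6297–6302.

Araar, A., Duclos, J.-Y., Audet, M., and Makdissi, P. (2009). Testing for pro-poorness of growth, with an application to Mexico. *Review of Income and Wealth*, 55:853–881.

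Arratia, R. and Waterman, M. S. (1985). Critical phenomena in sequence matching. *Annals of Probability*, 13:1236–1249.

Berger, R. L. (1982). Multiparameter hypothesis testing and acceptance sampling. *Technometrics*, 24:295–300.

Berger, R. L. (1989). Uniformly more powerful tests for hypotheses concerning linear inequalities and normal means. *Journal of the American Statistical Association*, 84:192–199.

Chernozhukov, V., Fernández-Val, I., Melly, B., and Wüthrich, K. (2020). Generic inference on quantile and quantile effect functions for discrete outcomes. *Journal of the American Statistical Association*, 115:123–137.

Davidson, R. and Duclos, J.-Y. (2013). Testing for restricted stochastic dominance. *Econometric Reviews*, 32:84–125.

Doksum, K. A. and Sievers, G. L. (1976). Plotting with confidence: graphical comparisons of two populations. *Biometrika*, 63:421–434.

Dümbgen, L. and Walther, G. (2008). Multiscale inference about a density. *Annals of Statistics*, 36:1758–1785.

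Dunker, F., Klasen, S., and Krivobokova, T. (2017). Asymptotic distribution and simultaneous confidence bands for ratios of quantile functions. arXiv:1710.09009.

Hoeffding, W. (1965). Asymptotically optimal tests for multinomial distributions. *Annals of Mathematical Statistics*, 36:369–401.

Kitamura, Y. (2001). Asymptotic optimality of empirical likelihood for testing moment restrictions. *Econometrica*, 69:1661–1672.

Laska, E. M. and Meisner, M. J. (1989). Testing whether an identified treatment is best. *Biometrics*, 45:1139–1151.

Mossel, E., Niles-Weed, J., Sun, N., and Zadik, I. (2022). A second moment proof of the spread lemma. arXiv:2209.11347.

Ravallion, M. and Chen, S. (2003). Measuring pro-poor growth. *Economics Letters*, 78:93–99.

Rivera, C. and Walther, G. (2013). Optimal detection of a jump in the intensity of a Poisson process or in a density with likelihood ratio statistics. *Scandinavian Journal of Statistics*, 40:752–769.

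Romano, J. P. and Wolf, M. (2013). Testing for monotonicity in expected asset returns. *Journal of Empirical Finance*, 23:93–116.

Talagrand, M. (2010). Are many small sets explicitly small? In *Proceedings of the 42nd ACM Symposium on Theory of Computing*, 13–35.

Zhao, W. and Kaplan, D. M. (2026). Multiple testing of a function's monotonicity. arXiv:2609.31958.

## A Appendix

### A.1 Proofs of Section 2

The critical value comes from the following inequality.

**Theorem 5** (Agrawal, 2020, Theorem I.3). *If $(s_1,\dots,s_{d+1})$ is multinomial with $n$ trials and cell probabilities $w_i$, then*
$$\mathbb E\exp\Big\{\gamma\sum_iD(s_i,nw_i)\Big\}\le(1-\gamma)^{-d},\qquad0\le\gamma<1.$$

**Proof of Theorem 1**

Write $X_{j,l}=Q_j(U_{j,l})$ with independent uniform variables $U_{j,l}$, and let $r_{j,i}=\#\{l:U_{j,l}\le p_i\}$. Since $Q_j$ is non-decreasing, $y=Q(p)$ satisfies the second condition in (3). The increments of the two rows of $r$ are independent multinomial vectors. Theorem 5 and Markov's inequality with $\gamma=1-2d/c_\alpha$ give $\mathbb P\{\Lambda(r,p)>c_\alpha\}\le\alpha$.

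If the claim is false, there is a non-random $p$ with $(p,Q(p))\in V$. A witness then exists whenever $Q(p)\in\mathcal C(p)$. ∎

### A.2 Proofs of Section 3

We first collect tools that are also used in Section A.3.

**Lemma 1.** *Write $D=D(k,\ell)$.*

*(i) $|k-\ell|\le\{2\min(k,\ell)D\}^{1/2}+2D$.*

*(ii) If $k>0$, then $\sqrt k\,\log(\ell/k)\le\sqrt{2D}$.*

*(iii) Let $k$ be Poisson with mean $\ell$, or let $\ell$ be a sum of $k\ge1$ independent standard exponential variables. Then $\mathbb P(D\ge x)\le2e^{-x}$, and $\mathbb Ee^{\gamma D}\le2/(1-\gamma)$ for $0\le\gamma<1$.*

*Proof.* Taylor's formula in $k$ gives $(k-\ell)^2\le2D\max(k,\ell)=2D\{\min(k,\ell)+|k-\ell|\}$, which implies (i). For $u=\log(\ell/k)\ge0$ we have $D=k(e^u-1-u)\ge ku^2/2$, which gives (ii). The first bound in (iii) is Chernoff's inequality for the two tails, and the second follows by integration. ∎

*Poissonization.* Let $\phi$ be a test for sample sizes $m_1,m_2$. For two finite multisets of real numbers, let $A$ be the event that they have at least $m_1$ and $m_2$ elements. On $A$, define $\widetilde\phi$ as the average of $\phi$ over all ordered subsamples of these sizes. Off $A$, put $\widetilde\phi=0$. If the multisets are independent Poisson processes with mean measures proportional to $F_1'$ and $F_2'$, then
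$$\mathbb E\widetilde\phi=\mathbb P(A)\,\mathbb E_{F'}\phi.\tag{5}$$

Let $P_0$ be the law of a Poisson process $\omega$ with constant intensity $t$ on a bounded interval, with expectation $E_0$. For bounded $f\ge0$, the process with intensity $tf$ has likelihood ratio $L_f=\exp\{-t\int(f-1)\}\prod_{u\in\omega}f(u)$, and
$$E_0(L_fL_{f'})=\exp\Big\{t\int(f-1)(f'-1)\Big\}.\tag{6}$$

**Proof of Theorem 2**

Put $\sigma_n=\{\log(n)/(nh)\}^{1/2}$. By Assumption 1, $\sigma_n$ is bounded, and both $(nh)^{-1/2}$ and $n^{-1/2}\log n$ are $o(\sigma_n)$. All order terms below are non-random and uniform. We use two facts that follow from $\iota(e^u)=e^u-1-u$.

- (F1) If $\iota(z)=O(x^2)$ with $x$ bounded, then $|\log z|=O(x)$.
- (F2) If $|\log z_j|=O(\sigma_n)$ for $j=1,2$, then multiplying the $z_j$ by factors $1+o(\sigma_n)$ changes $\Phi_n(z_1,z_2)$ by $o(1)$.

*Part (i).* Represent $X_{j,(r)}=Q_j(S_{j,r}/S_{j,n_j+1})$, where $S_{j,r}$ are partial sums of independent standard exponential variables. A *window* in sample $j$ is a set of indices $\{r+1,\dots,r+k\}\subset\{1,\dots,n_j\}$. Its position is $r/n_j$, its mean is $z=(S_{j,r+k}-S_{j,r})/k$, and its score is $k\iota(z)=D(k,kz)$.

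Let $\delta=\lceil nh/\log^2n\rceil$. A *grid window* has $r$ and $k$ divisible by $\delta$ and $k\le2n_jh\log n$. Two grid windows, one from each sample, are *aligned* if their positions differ by at most $(n^{-1/2}+h)\log n$. There are at most $n^{\nu+o(1)}$ grid windows. Each has at most $\{1+1/(h\sqrt n)\}n^{o(1)}$ aligned partners, so there are at most $n^{\nu^*+o(1)}$ aligned pairs.

Fix $\zeta>0$ with $1+\zeta<\liminf\Gamma_n$. By Kolmogorov's inequality, Lemma 1(iii) and union bounds, the following hold with probability tending to one.

- (a) $|S_{j,r}-r|\le\sqrt n\log n$ for all $r\le n_j+1$.
- (b) Every window has score at most $3\log n$.
- (c) Every grid window has score at most $(1+\zeta)\nu\log n$, and every aligned pair has total score at most $(1+\zeta)\nu^*\log n$.

We show that for large $n$ these properties exclude a witness. Suppose that $(p,y,r)$ is one, and put $w=p_2-p_1\ge h$. The two sides of (4) correspond to one window in each sample, with lengths $k_j$ and means $z_j$. By (3) and Lemma 1(i), both windows have position $p_1+O(n^{-1/2})$, and $k_j=n_jw\{1+o(\sigma_n)\}$.

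The side of (4) belonging to sample $j$ is the integral of $q_j$ over an interval. By (a), this interval has length $wz_j\{1+o(\sigma_n)\}$, and its endpoints are within $O(n^{-1/2}\log n)$ of $p_1$ and $p_2$. Since $q_j$ is Lipschitz, the integral equals $z_j\{1+o(\sigma_n)\}\int_{p_1}^{p_2}q_j$. Thus (4) implies
$$z_2\ge R_nz_1\{1-o(\sigma_n)\}.\tag{7}$$
By (b) and (F1), $|\log z_j|=O(\sigma_n\sqrt{h/w})$. We claim that
$$\Phi_n(z_1,z_2)\le1+\zeta+o(1).\tag{8}$$

If $w>h\log n$, then $|\log z_j|=o(\sigma_n)$ and (8) is clear. Otherwise, shrink both windows to the largest grid windows that they contain. These are aligned and have lengths $k_j\{1-o(1)\}$.

If $\delta=1$, nothing is removed. If $\delta>1$, then $nh>\log^2n$. By (b) and Lemma 1(i), the centred sum over each removed piece is then $O(\sqrt{\delta\log n}+\log n)=o(nh\sigma_n)$. In either case the means change by $o(\sigma_n)$. Now (c) and (F2) give (8).

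By (7), (8) and (F2), we get $\Gamma_n\le1+\zeta+o(1)$. This is impossible for large $n$.

*Part (ii).* Let $(z_1,z_2)$ attain $\Gamma_n$. By (F1) we have $|\log z_j|\le C\sigma_n$ for a constant $C$, and hence $\rho_n=O(\sigma_n)$. Choose an interval $[u_0,u_0+1/\log n]\subset[a,b]$ that contains a minimizer of $\kappa$. On it, $q_1/q_2\le R_n\{1+o(\sigma_n)\}$.

Fix a constant $B\ge\sup_ne^{2C\sigma_n}$ and let $s=\lceil1/(h\sqrt n\log n)\rceil$. Let $M$ be the largest multiple of $s$ with $MBh\le1/\log n$. Then $M=n^{\nu+o(1)}$ and $Ms=n^{\nu^*+o(1)}$. For $0\le i<M$ put
$$u_i=u_0+iBh,\qquad I_{j,i}=(u_i,\ u_i+z_jh).$$
For each $j$ these intervals are disjoint. Let $\mathcal E$ be the set of the $Ms$ pairs $(i_1,i_2)$ with $\lfloor i_1/s\rfloor=\lfloor i_2/s\rfloor$.

For such a pair, corresponding endpoints of $I_{1,i_1}$ and $I_{2,i_2}$ differ by $O\{(s-1)h+\sigma_nh\}=o(n^{-1/2})$. Hence the average of $q_1$ over $I_{1,i_1}$ is at most $R_n\{1+o(\sigma_n)\}$ times the average of $q_2$ over $I_{2,i_2}$. This holds uniformly over $|\log z_j|\le2C\sigma_n$. We may therefore increase $z_2$ by a factor $1+o(\sigma_n)$ so that
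$$\int_{I_{2,i_2}}q_2\ \ge\ \int_{I_{1,i_1}}q_1\qquad\text{for all }(i_1,i_2)\in\mathcal E.\tag{9}$$
By (F2), we still have $\limsup\Phi_n(z_1,z_2)<1$.

Given $(i_1,i_2)\in\mathcal E$, let $H_j$ be the distribution on $(0,1)$ that spreads mass $u_{i_1}$ uniformly to the left of $I_{j,i_j}$, mass $h$ uniformly on it, and the rest uniformly to its right. The image of $H_j$ under $Q_j$ has quantile function $Q_j\circ H_j^{-1}$. By (9), the two images violate (1) at $p=u_{i_1}$ and $p'=u_{i_1}+h$. Outside $I_{j,i_j}$, the density of $H_j$ is $1+o(n^{-1/2})$.

Let $\phi$ have level $\alpha$ and put $n_j'=n_j+n_j^{2/3}$. Consider two independent Poisson processes on $(0,1)$, and apply $\widetilde\phi$ to their images under $Q_1$ and $Q_2$. Write $E_0$ for expectation under the constant intensities $n_j'$. By (5), $E_0\widetilde\phi=\mathbb E_F\phi+o(1)$. Under the mean measures $n_j'H_j$, the expectation of $\widetilde\phi$ is at most $\alpha$.

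By (6), resetting the density of $H_j$ to one outside $I_{j,i_j}$ changes the law of the processes by $o(1)$ in total variation. Therefore, uniformly over $\mathcal E$,
$$E_0(\widetilde\phi\,L_{1,i_1}L_{2,i_2})\le\alpha+o(1),\qquad L_{j,i}=z_j^{-N_{j,i}}\exp\{n_j'h(z_j-1)\},$$
where $N_{j,i}$ is the number of points of process $j$ in $I_{j,i}$.

Under the law with density $L_{j,i}$, the count $N_{j,i}$ is Poisson with mean $n_j'h$. Then $\log L_{j,i}$ has mean $n_j'h\iota(z_j)$ and variance $n_j'h\log^2z_j=O(\log n)$. Put
$$\gamma_j=n_j'h\iota(z_j)+(\log n)^{2/3},\qquad\bar L_{j,i}=L_{j,i}1\{L_{j,i}\le e^{\gamma_j}\}.$$
Chebyshev's inequality gives $1\ge E_0\bar L_{j,i}\to1$, and clearly $E_0\bar L_{j,i}^2\le e^{\gamma_j}$.

The $\bar L_{j,i}$ are independent under $E_0$. Hence $Z=(Ms)^{-1}\sum_{\mathcal E}\bar L_{1,i_1}\bar L_{2,i_2}$ has mean tending to one and variance at most
$$\frac{e^{\gamma_1}}M+\frac{e^{\gamma_2}}M+\frac{e^{\gamma_1+\gamma_2}}{Ms}.$$
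This tends to zero because $\limsup\Phi_n(z_1,z_2)<1$. Consequently $E_0\widetilde\phi\le E_0(\widetilde\phi Z)+E_0|Z-1|\le\alpha+o(1)$. ∎

**Proof of Corollary 1**

Let $x=(R_n-1)/(R_n+1)\le1/3$. Subject to $z_2\ge R_nz_1$, the convex function $\iota(z_1)+\iota(z_2)$ is minimized at $(1-x,1+x)$. The minimum is $\log\{(R_n+1)^2/(4R_n)\}$.

From $\iota(1\pm x)=\int_0^xu/(1\pm u)\,du$ we obtain $\iota(1+x)\le\iota(1-x)\le2\iota(1+x)$. So each term is at most two thirds of the sum. Since $\nu^*\le3\nu/2$, the third entry in the definition of $\Phi_n$ is the largest at this point, and the formula follows. ∎

**Proof of Theorem 3**

We have $\log g(a)-\log g(a+h)=\int_a^{a+h}(q_1-q_2)=o(n^{-1/2})$. Hence there is a $u=a+h+o(n^{-1/2})$ with $Q_2(u)-Q_1(a+h)=\log g(a)$.

Let $H$ spread mass $a+h$ uniformly on $(0,u)$ and the rest uniformly on $(u,1)$. Let $F_2'$ be its image under $Q_2$. The quantile ratio of $(F_1,F_2')$ at $a+h$ equals $g(a)$. The density of $H$ is $1+o(n^{-1/2})$, so the laws of the data under $F$ and under $(F_1,F_2')$ differ by $o(1)$ in total variation.

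It follows that $\mathbb P_F\{\overline c(a+h)<g(a)\}\le\alpha+o(1)$. Also $\mathbb P_F\{\underline c(a)>g(a)\}\le\alpha$. If $\overline c(a+h)<\underline c(a)$, one of these two events occurs. ∎

### A.3 Proofs of Section 4

Let $\xi$ be a Poisson process of unit intensity on $[0,\infty)$, and fix an integer $K$. A *cell* of $\xi$ is a bounded open interval $J$ of length $\ell_J$ with an integer weight $k_J$, of one of two kinds.

- A *gap* contains no point of $\xi$ and has $k_J=0$.
- A *block* $J=(u,v)$ has both endpoints in $\xi$ and has $k_J=\xi(u,v]\ge1$.

Put $D_J=D(k_J,\ell_J)$ and $\bar\ell_J=\max(\ell_J,1)$. A *pattern* is a family of at most $K$ disjoint cells. For $x\ge1$, Lemma 1(i) shows that
$$D_J\le x\quad\text{implies}\quad|k_J-\ell_J|\le4x\,\bar\ell_J^{\,1/2}.\tag{10}$$
Two intervals $I,J$ are *$x$-close* if they intersect and $x^{-5}\le\bar\ell_J/\bar\ell_I\le x^5$.

Patterns with large deviance exist somewhere on the line. The next lemma shows that they are unlikely near a given place and scale.

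**Lemma 2.** *Let $\gamma\in(0,1)$ and $x\ge1$, and let $\mathcal I$ be a non-random family of at most $K$ bounded intervals. Consider the event that $\xi$ has a pattern with $\sum_JD_J\in[x-1,x]$ in which every cell is $x$-close to a member of $\mathcal I$. Its probability is at most $Ce^{-\gamma x}$, where $C$ depends only on $\gamma$ and $K$.*

*Proof.* We may assume that $x$ is large. For $I\in\mathcal I$, choose an interval $W_I\subset[0,\infty)$ with integer endpoints and length at most $5x^5\bar\ell_I$ that contains every cell $x$-close to $I$.

We construct a list of intervals $(v,v']$, called *probes*, each with score $D\{\xi(v,v'],v'-v\}$. Outside an exceptional event, the list will have the following property.

> (∗) If a cell $J$ is $x$-close to a member of $\mathcal I$ and $2<D_J\le x$, then its closure contains a probe with score at least $D_J-2$.

*Case $\ell_I\le x^{10}$.* We list all subintervals of $W_I$ with integer endpoints. For $1\le i,k\le x^{16}$, we also list the interval from the $i$-th to the $(i+k)$-th point of $\xi$ after the left end of $W_I$.

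Except with probability $e^{-x}$, we have $\xi(W_I)\le x^{16}$ and no point of $\xi$ is an integer. Then every block in $W_I$ agrees with a probe up to an endpoint. A gap $J\subset W_I$ has $D_J=\ell_J$. If $\ell_J>2$, its closure contains an empty probe of length at least $\ell_J-2$. This gives (∗).

*Case $\ell_I>x^{10}$.* Cover $W_I$ by at most $6x^{14}$ consecutive intervals of length $\delta=\ell_I/x^9>x$. We list all intervals with endpoints on this grid. By Doob's maximal form of Chernoff's inequality and Lemma 1(i),
$$\mathbb P\Big\{\sup_{0\le u\le\delta}|\xi(v,v+u]-u|>\sqrt{2\delta x}+2x\Big\}\le2e^{-x}$$
for each grid point $v$. So, except with probability $12x^{14}e^{-x}$, count and length differ by at most $7\sqrt{\delta x}$ on every subinterval of every covering interval.

Let $J$ be $x$-close to $I$ with $D_J\le x$. Then $\ell_J\ge x^4\delta>x^5$, so $J$ is a block. By (10), $\lambda=\log(k_J/\ell_J)$ satisfies $|\lambda|\le8x\ell_J^{-1/2}$. Let $k'$ and $\ell'\le\ell_J$ be the count and length of the largest grid probe in the closure of $J$. We use the identity
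$$D(k,\ell)=\sup_{u\in\mathbb R}\{u(k-\ell)-\ell(e^u-1-u)\},$$
in which the supremum for $(k_J,\ell_J)$ is attained at $\lambda$. It gives
$$D(k',\ell')\ge D_J-14|\lambda|\sqrt{\delta x}\ge D_J-112x^{-1/2},$$
and (∗) follows for large $x$.

There are at most $Cx^{32}$ probes, and their endpoints are stopping times for $\xi$. The score $Y$ of a probe $(v,v']$ is determined by the process up to $v'$. By the strong Markov property and Lemma 1(iii), the conditional expectation of $e^{\gamma'Y}$ given the process up to $v$ is at most $2/(1-\gamma')$, for any $\gamma'\in(\gamma,1)$.

Take any sequence of $l\le K$ probes from the list. Conditioning successively at $v_l,\dots,v_1$ gives
$$\mathbb E\big[e^{\gamma'(Y_1+\dots+Y_l)}\,1\{v_1'\le v_2,\ \dots,\ v_{l-1}'\le v_l\}\big]\le\{2/(1-\gamma')\}^l.$$
Under (∗), a pattern as in the lemma yields such an ordered sequence with total score at least $x-1-2K$. By Markov's inequality and a union bound, the probability in question is at most
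$$Cx^{32K}e^{-\gamma'x}+Cx^{14}e^{-x}\le C'e^{-\gamma x}.\qquad∎$$

Next we turn patterns into distributions. Fix $t\in(0,1)$ and a bounded interval $\Omega\subset[0,\infty)$. Let $P_0$ be the law of a Poisson process $\omega$ with intensity $t$ on $\Omega$. For a pattern $\pi$ in $\Omega$, let $f_\pi=k_J/\ell_J$ on each cell $J$ and $f_\pi=1$ elsewhere. Let $P_\pi$ be the Poisson law with intensity $tf_\pi$, with expectation $E_\pi$ and likelihood ratio $L_\pi=L_{f_\pi}$. Define
$$T_\pi=\{\omega:\ tk_J-\sqrt{k_J}\le\omega(J)\le tk_J\ \text{ for all }J\in\pi\}.$$

For every integer $k\ge0$, a Poisson variable with mean $tk$ lies in $[tk-\sqrt k,tk]$ with positive probability. By the central limit theorem, these probabilities have a lower bound $\theta=\theta(t)>0$. Thus
$$P_\pi(T_\pi)\ge\theta^K.\tag{11}$$
For a non-negative integer $N\in[tk-\sqrt k,tk]$ and any $\ell>0$,
$$\frac{\mathrm{Poisson}(tk)\{N\}}{\mathrm{Poisson}(t\ell)\{N\}}\le\exp\big\{tD(k,\ell)+\sqrt{2D(k,\ell)}\big\}.\tag{12}$$
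Indeed, for $k>0$ the logarithm of the left side is $tD(k,\ell)+(tk-N)\log(\ell/k)$, and Lemma 1(ii) applies. For $k=0$ the left side is $e^{t\ell}$.

The following lemma is the main step. It places no restriction on how the pattern is selected.

**Lemma 3.** *Let $\pi$ be a random pattern of $\xi$ in $\Omega$, defined on an event $E$. Both may depend on additional randomness. Put*
$$Z(\omega)=\mathbb E\{1_E\,L_\pi(\omega)\,1_{T_\pi}(\omega)\}.$$
*There are $\tau\in(0,1)$ and $C<\infty$, depending only on $t$ and $K$, such that $E_0Z^2\le C\,\mathbb P(E)^{2-\tau}$.*

*Proof.* Fix $t<t_1<t_2<\gamma<1$, and let $(\xi',\pi',E')$ be an independent copy of $(\xi,\pi,E)$. Call cells $I\in\pi$ and $J\in\pi'$ *linked* if
$$|I\cap J|\,(k_I/\ell_I-1)(k_J/\ell_J-1)>1.$$
Let $S$ be the total deviance of the cells of $\pi$ that have a link. Define $S'$ likewise for $\pi'$.

The ratio $L_\pi$ is a product of one factor per cell. On $T_\pi$, the factor of $I$ is at most $Ce^{t_1D_I}$ by (12). Hence $L_\pi1_{T_\pi}\le Ce^{t_1S}L_f$, where $f$ is $f_\pi$ reset to one on the linked cells. Only unlinked pairs contribute to $\int(f-1)(f_{\pi'}-1)$, so this integral is at most $K^2$. By (6), and by the same argument with the patterns exchanged,
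$$E_0(L_\pi1_{T_\pi}L_{\pi'}1_{T_{\pi'}})\le Ce^{t_1\min(S,S')}.$$
Let $W=S'$ on $E\cap E'\cap\{S\le S'\}$ and $W=0$ otherwise. Fubini's theorem and symmetry yield
$$E_0Z^2\le2C\,\mathbb E(1_E1_{E'}e^{t_1W}).\tag{13}$$

Suppose that $W\in[x-1,x]$ with $x\ge256$. Then all linked cells of both patterns have deviance at most $x$. For a linked pair, $|I\cap J|\le\min(\ell_I,\ell_J)$ and (10) give
$$\max(\ell_I,\ell_J)<|k_I-\ell_I|\,|k_J-\ell_J|\le16x^2(\bar\ell_I\bar\ell_J)^{1/2}.$$
The right side exceeds one, so it also bounds $\max(\bar\ell_I,\bar\ell_J)$. Therefore $\bar\ell_I$ and $\bar\ell_J$ differ by a factor of at most $256x^4\le x^5$, and the two cells are $x$-close.

Now condition on $(\pi,E)$. The linked cells of $\pi'$ form a pattern of $\xi'$ as in Lemma 2, with $\mathcal I=\pi$. Hence $W\in[x-1,x]$ has conditional probability at most $Ce^{-\gamma x}$. Summing over integers $x$ gives $\mathbb E(e^{t_2W}\mid\pi,E)\le C$. With $\tau=t_1/t_2$, Hölder's inequality yields
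$$\mathbb E(1_{E'}e^{t_1W}\mid\pi,E)\le C\,\mathbb P(E)^{1-\tau}.$$
Inserting this in (13) proves the lemma. ∎

**Proof of Theorem 4**

Fix $t\in(1/(1+\varepsilon),1)$ and $K=4d+5$. All constants below, and all requirements that $\eta$ be small, depend only on $d$ and $\varepsilon$. Let $\phi$ be the competing test. Let $\beta^*$ be the probability under $F$ that $\phi_\alpha$ does not confirm the claim. We may assume that $\beta^*>0$.

*Step 1: from a witness to a pattern.* Put $\Omega=(0,n_1+n_2)$, $\Omega_1=(0,n_1)$ and $\Omega_2=(n_1,n_1+n_2)$. Define $\chi(u)=Q_1(u/n_1)$ on $\Omega_1$ and $\chi(u)=Q_2\{(u-n_1)/n_2\}$ on $\Omega_2$. Take independent uniform points $U_{j,1},U_{j,2},\dots$ in $\Omega_j$, and represent the data as $X_{j,l}=\chi(U_{j,l})$, $l\le n_j$.

Let $N_j$ be independent Poisson variables with means $n_j$, independent of these points. The points $U_{j,l}$ with $l\le N_j$ form a unit Poisson process on $\Omega$. Extend it independently to a process $\xi$ on $[0,\infty)$.

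If a witness exists, let $r$ be the lexicographically first rank array that belongs to one. It is a function of the order statistics. Split $U_{j,1},\dots,U_{j,n_j}$ into $d+1$ groups. Group $(j,i)$ consists of the $s_{j,i}=r_{j,i}-r_{j,i-1}$ points with ranks in $(r_{j,i-1},r_{j,i}]$. Let $s_{j,i}'$ be the number of them that belong to $\xi$.

Let $E$ be the event that a witness exists, that $n_j-\sqrt{n_j}\le N_j\le n_j$ for $j=1,2$, and that
$$\sum_{j,i:\ s_{j,i}>0}(s_{j,i}-s_{j,i}')/\sqrt{s_{j,i}}\le4(d+1).\tag{14}$$
For small $\eta$ the $n_j$ are large, so the condition on $N_1,N_2$ has probability at least $1/16$. Given such $N_1,N_2$ and the ordered points, the omitted points of sample $j$ are a uniformly chosen subset of size at most $\sqrt{n_j}$. Each term in (14) then has conditional mean at most one, and (14) has conditional probability at least $1/2$. Hence
$$\mathbb P(E)\ge\beta^*/32.\tag{15}$$

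On $E$, put $k_{j,i}=\max(s_{j,i}'-1,0)$. By (14),
$$0\le s_{j,i}-k_{j,i}\le K\sqrt{s_{j,i}}.\tag{16}$$
For each group, take the convex hull of its points in $\xi$. If $k_{j,i}\ge1$, the interior of this hull is a block of weight $k_{j,i}$. The components of $\Omega$ left after removing all hulls are gaps. These at most $2d+2$ blocks and $2d+3$ gaps form a pattern $\pi$. Under $P_\pi$, points fall only in the blocks.

*Step 2: a violating pair close to the pattern.* Fix an outcome in $E$ and choose any $(p,y)$ that completes $r$ to a witness. This choice need not be measurable, since it serves only to prove inequality (18) below, which involves $\pi$ alone.

If $k_{j,i}\ge1$, let $H_{j,i}$ be the image under $\chi$ of the uniform distribution on the block of group $(j,i)$. Otherwise let $H_{j,i}$ be the point mass at $y_{j,\min(i,d)}$. By (3) and the monotonicity of $Q_j$, the distribution $H_{j,i}$ is concentrated on $[y_{j,i-1},y_{j,i}]$, where $y_{j,0}=-\infty$ and $y_{j,d+1}=\infty$. Put
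$$F_j'=\sum_{i=1}^{d+1}(p_i-p_{i-1})H_{j,i}.$$
For each $i\le d$, move a fraction $\zeta>0$ of the mass of $H_{j,i}$ to the point $y_{j,i}$. The resulting distribution function is at least $p_i$ at $y_{j,i}$ and less than $p_i$ to the left of it. So its $p_i$-quantile is $y_{j,i}$, and the modified pair violates the claim. Letting $\zeta\to0$ gives $\mathbb E_{F'}\phi\le\alpha$.

Let $\mu_{j,i}=n_j(p_i-p_{i-1})$. We compare the deviances of $k_{j,i}$ and $s_{j,i}$ from $\mu_{j,i}$, omitting the indices. For $s>0$, inequality (16), Lemma 1(ii) and $D(k,s)\le(k-s)^2/s$ give
$$D(k,\mu)=D(s,\mu)+D(k,s)+(s-k)\log(\mu/s)\le D(s,\mu)+K^2+K\sqrt{2D(s,\mu)}.$$
For $s=0$ we have $k=0$, and the bound is trivial. Since $\Lambda(r,p)\le c_\alpha$, we obtain
$$\sum_{j,i}D(k_{j,i},\mu_{j,i})\le c_\alpha+C\sqrt{c_\alpha}.\tag{17}$$

*Step 3: the competing test rarely confirms on $T_\pi$.* Regard $\widetilde\phi$ and $A$ as functions of $\omega$, through the multisets $\chi(\omega\cap\Omega_1)$ and $\chi(\omega\cap\Omega_2)$.

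Under $P_\pi$, these multisets are generated as follows. Draw independent Poisson counts with means $tk_{j,i}$, and then draw that many values from each $H_{j,i}$. With means $t\mu_{j,i}$, the same procedure generates Poisson processes with mean measures $tn_jF_j'$. For those, $\widetilde\phi$ has expectation at most $\alpha$ by (5) and Step 2.

The two procedures differ only in the law of the counts, and under $P_\pi$ the event $T_\pi$ is a condition on the counts. Applying (12) with $\ell=\mu_{j,i}$, and then (17), gives
$$E_\pi(\widetilde\phi\,1_{T_\pi})\le\alpha\,e^{tc_\alpha+C\sqrt{c_\alpha}}=\Big(\frac{ec_\alpha}{2d}\Big)^{2d}e^{-(1-t)c_\alpha+C\sqrt{c_\alpha}}.$$
Since $c_\alpha\to\infty$ as $\alpha\to0$, this is at most $\theta^K/2$ for small $\eta$.

By (16), every $\omega\in T_\pi$ satisfies
$$\omega(\Omega_j)\ge tn_j-(d+1)(K+1)\sqrt{n_j}\ge n_j/(1+\varepsilon)\ge m_j,$$
again for small $\eta$. Thus $T_\pi\subset A$, and (11) yields
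$$E_\pi\{(1_A-\widetilde\phi)\,1_{T_\pi}\}\ge\theta^K/2\qquad\text{on }E.\tag{18}$$

*Step 4: comparison with $F$.* Under $P_0$, the two multisets are Poisson processes with mean measures $tn_jF_j$. By (5) and the assumed power of $\phi$, we have $E_0(1_A-\widetilde\phi)\le\beta$. Also $0\le1_A-\widetilde\phi\le1$.

Integrate (18) over $E$, and apply the Cauchy–Schwarz inequality and Lemma 3:
$$\tfrac12\theta^K\,\mathbb P(E)\le E_0\{(1_A-\widetilde\phi)Z\}\le\big\{C\beta\,\mathbb P(E)^{2-\tau}\big\}^{1/2}.$$
Hence $\mathbb P(E)^\tau\le C\beta$, and (15) gives $\beta^*\le C\beta^{1/\tau}$. Since $\tau<1$, this is at most $\beta$ for all $\beta\le\eta$ if $\eta$ is small. ∎

**Proof of Corollary 2**

Let $\eta=\eta(d,1)$. Run the competing test on $M$ independent pairs of samples, with $M\ge3$ odd, and take the majority decision. By Chernoff's inequality, an error probability of at most $x\le1/4$ becomes at most
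$$\{4x(1-x)\}^{M/2}\le4x(3/4)^{M/2-1}.$$
Choose $M=M(d)$ so that this is at most $\eta x$. By Theorem 4, $\phi_{\eta\alpha}$ has power at least $1-\eta\beta$ when $n_j\ge\max(2M,1/\eta)\,m_j$. Finally, $\phi_\alpha\ge\phi_{\eta\alpha}$ because $c_\alpha\le c_{\eta\alpha}$. ∎

**Proof of Corollary 3**

The claim $\vartheta(F)\le x$ has order $d$, with $V=\{\Psi>x\}$. The test $\phi_\alpha$ confirms it exactly when $\widehat\vartheta\le x$. Theorem 1 gives $\mathbb P_F(\widehat\vartheta\le x)\le\alpha$ for every $x<\vartheta(F)$, and letting $x\uparrow\vartheta(F)$ proves the coverage statement. The indicator of $\{\widetilde\vartheta\le x\}$ is another level $\alpha$ test of the same claim, so Theorem 4 or Corollary 2 gives the second statement. ∎
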